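# Linearized Maximum Rank Correlation Estimation Is Blind to Skewness

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The linearized maximum rank correlation estimator is known to be consistent under linearity of expectation, the condition that also justifies least squares. We ask whether ranking the response changes what is required of the predictors. It does so in linear transformation models with a strictly increasing transformation, independent errors and $p\ge2$ predictors with nonsingular covariance. There, the estimator is consistent for every index and error distribution if and only if the difference of two independent copies of the predictor vector $X$ is elliptical. This forces $X$ to be elliptical when $E\exp(c\|X\|^{3/2})$ is finite for every $c>0$. The threshold is sharp: we construct log-concave predictors, with this moment finite for some $c>0$, for which the estimator is always consistent although linearity of expectation fails in all but finitely many directions. Among smooth increasing rank scores, only the linear one is consistent whenever the differences are elliptical. For standardized predictors with Poincaré constant $\Lambda$, the root mean square asymptotic bias over index directions is $O(\Lambda/p)$, uniformly in the error distribution. The order $1/p$ is attained, whereas every other smooth increasing score has bias of order $p^{-1/2}$ for independent, identically distributed skewed predictors and some error distribution.

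*Some key words*: Airy function; Elliptical distribution; Linearity of expectation; Phase retrieval; Poincaré inequality; Transformation model.

## 1. INTRODUCTION

Linear transformation models include the linear, Box–Cox, proportional hazards and proportional odds models. For a response $Y$ and a $p$-vector of predictors $X$, they specify

$$Y=h(X^{\mathrm T}\beta_0+\epsilon),\tag{1}$$

where $h$ is unknown and strictly increasing, and $\epsilon$ has an unknown distribution. Han (1987) estimated the direction of $\beta_0$ by maximizing a rank correlation. Shen et al. (2022) linearized that criterion, for a larger class of monotone models, and obtained

$$\hat\beta_n=\frac{\hat\Sigma^{-1}U_n}{(U_n^{\mathrm T}\hat\Sigma^{-1}U_n)^{1/2}},\qquad U_n=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i<Y_j)(X_j-X_i),\tag{2}$$

where $\hat\Sigma$ is consistent for $\Sigma=\operatorname{cov}(X)$. They proved consistency under linearity of expectation, which means that $E(X\mid X^{\mathrm T}\beta_0)$ is affine in $X^{\mathrm T}\beta_0$.

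The same condition underlies least squares with a misspecified link (Li & Duan, 1989), sliced inverse regression (Li, 1991) and penalized regression on ranks (Rejchel & Bogdan, 2020). It holds in all directions only for elliptical distributions (Eaton, 1986). Hall & Li (1993) showed that it holds approximately in most directions when $p$ is large. Steinberger & Leeb (2018) gave explicit bounds, which decay no faster than $p^{-1/6}$. For smooth links, well-spread indices and predictors such as independent sub-Gaussian ones, Erdogdu et al. (2019) bounded the bias of least squares by $O(1/p)$ per coordinate, which gives $O(p^{-1/2})$ in Euclidean norm.

In this literature ranks protect against outlying responses, and the condition on the predictors is inherited from least squares. We ask whether ranking the response also protects against non-elliptical predictors. Our starting point is that, under (1), the limit of (2) depends on the distribution of $X$ only through that of $X-X'$, where $X'$ is an independent copy. The odd cumulants of $X$ therefore have no effect on it.

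In this paper we determine how much this is worth. Section 2 gives the exact condition for consistency and finds the sharp tail condition under which it reduces to ellipticity. It also shows that no other smooth increasing rank score has the same protection. Section 3 shows that, under a Poincaré inequality, the typical bias in high dimensions is of order $1/p$ rather than $p^{-1/2}$. That bound needs no independence or symmetry of the predictors and no condition on the error distribution. All proofs are in the Supplementary Material.

## 2. METHODOLOGIES AND MAIN RESULTS

### 2.1. *The exact condition for consistency*

The observations are independent copies of $(Y,X)$, the dimension is $p\ge2$, and $\|\cdot\|$ is the Euclidean norm. Two conditions are in force throughout.

(M) Model (1) holds with $\beta_0\neq0$ and $h$ strictly increasing. The error is independent of $X$, and may be discrete or degenerate.

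(C) The predictors have finite second moments, with mean $\mu$ and nonsingular covariance $\Sigma$.

Let $\Delta=X-X'$ and $G(t)=E\{\operatorname{sgn}(t+\epsilon-\epsilon')\}$. Pairwise comparisons eliminate $h$, as in Cheng et al. (1995), so

$$U=E(U_n)=\tfrac12E\{\Delta\,G(\Delta^{\mathrm T}\beta_0)\}.\tag{3}$$

The function $G$ is odd and nondecreasing, and $G(t)=\operatorname{pr}(-t<\epsilon-\epsilon'\le t)>0$ for $t>0$. Hence $U^{\mathrm T}\beta_0>0$, and $\hat\beta_n$ converges to a positive multiple $\beta_*$ of $\Sigma^{-1}U$.

We measure the asymptotic bias by the angle $\vartheta\in[0,\pi/2)$ between $\Sigma^{1/2}\beta_*$ and $\Sigma^{1/2}\beta_0$, and call the estimator consistent if $\vartheta=0$. The following term comes from robust scatter estimation (Lu et al., 2021).

DEFINITION 1. *The vector $X$ is pair-elliptical if $X-X'$ has an elliptical distribution.*

THEOREM 1. *(Consistency) Suppose that Conditions (M) and (C) hold.*

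*(i) For a given $\beta_0$, the following are equivalent:*

- *(a) $\hat\beta_n$ is consistent for every error distribution;*
- *(b) $\hat\beta_n$ is consistent for $N(0,\sigma^2)$ errors, for all $\sigma$ in a set with a limit point in $(0,\infty)$;*
- *(c) $X-X'$ satisfies linearity of expectation in the direction $\beta_0$.*

*(ii) These statements hold for every $\beta_0$ if and only if $X$ is pair-elliptical.*

*(iii) If $X$ is not pair-elliptical and $E\exp(c\|X\|)<\infty$ for some $c>0$, then under $N(0,1)$ errors $\hat\beta_n$ is inconsistent for Lebesgue almost every $\beta_0\in\mathbb R^p$.*

*Remark 1.* Strict monotonicity of $h$ matters. If $Y=I(X^{\mathrm T}\beta_0>t)$, then $U=\operatorname{cov}(X,Y)$, and proportionality of $\Sigma^{-1}U$ to $\beta_0$ for all $t$ is equivalent to linearity of expectation for $X$ itself. Thus the condition of Shen et al. (2022) cannot be weakened over their whole model class.

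### 2.2. *A sharp tail threshold*

Theorem 1 is a gain only to the extent that pair-elliptical vectors can fail to be elliptical. After standardization, the question is whether a characteristic function with radial modulus must be radial. The answer changes at the tail exponent $3/2$. Let $\operatorname{Ai}$ denote the Airy function.

THEOREM 2. *(Tail threshold) Let $p\ge2$.*

*(i) If $X$ is pair-elliptical, satisfies Condition (C), and $E\exp(c\|X\|^{3/2})<\infty$ for every $c>0$, then $X$ is elliptical.*

*(ii) There are $L,\tau>0$ and a positive integer $N$ such that*

$$\xi\mapsto\Bigg[\left|\frac{\operatorname{Ai}(e^{i\pi/4}\|\xi\|^2)}{\operatorname{Ai}(0)}\right|^2\exp\Big(-L\|\xi\|^2-i\tau\sum_{j=1}^p\xi_j^3\Big)\Bigg]^N\tag{4}$$

*is the characteristic function of a vector $X$ with a smooth, positive, log-concave density. This vector is pair-elliptical, and $E\exp(c\|X\|^{3/2})<\infty$ for some $c>0$. It violates linearity of expectation in every direction whose nonzero coordinates are not all equal.*

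For the predictors in (4), $\hat\beta_n$ is consistent whatever $\beta_0$, $h$ and the error distribution are. In contrast, the proof shows that least squares is inconsistent in all but finitely many directions when $Y=\exp(X^{\mathrm T}\beta_0+\epsilon)$ with normal errors.

For bounded or sub-Gaussian predictors, Theorems 1 and 2 give a dichotomy. Either $X$ is elliptical, or $\hat\beta_n$ is inconsistent for almost every $\beta_0$, even in the normal linear model.

*Remark 2.* One design in the sensitivity analysis of Shen et al. (2022) has independent, identically distributed uniform predictors and $\beta_0=(1,1,0,0,-1)^{\mathrm T}$. This direction is exceptional: after centring, $(X_1,X_2,-X_5)$ is exchangeable, so linearity of expectation holds exactly. For almost every other index the estimator is inconsistent under normal errors.

*Remark 3.* Theorem 2 is a result on phase retrieval. Comparing zeros of entire functions, as we do for part (i), is the standard method for compactly supported functions; see Rosenblatt (1984), and Lawton (1981) for the radial case. The main work is part (ii). A normal characteristic function multiplied by a nonzero cubic phase is never a characteristic function (Marcinkiewicz, 1939). The Airy factor restores positivity while keeping the tail exponent at $3/2$. We know of no earlier statement of this threshold.

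### 2.3. *A general class of estimators*

Let $R_i$ be the rank of $Y_i$. Without ties, $U_n$ is proportional to $\sum_iR_i(X_i-\bar X)$. Define $\hat\beta_n^J$ by replacing $U_n$ in (2) with $n^{-1}\sum_iJ(R_i/n)(X_i-\bar X)$, and let $\vartheta_J$ be its asymptotic bias. We use two further conditions.

(J) The score $J$ has four continuous derivatives on $[0,1]$, and $J'>0$.

(E) The error has a bounded density with four bounded derivatives.

THEOREM 3. *(Uniqueness) Let $p\geq2$ and let $J$ satisfy Condition (J). The estimator $\hat\beta_n^J$ is consistent in every model with pair-elliptical predictors satisfying Conditions (M), (C) and (E) if and only if $J$ is affine. The same is true if only log-concave predictors are allowed.*

## 3. EXTENSION TO HIGH DIMENSIONS

We now drop pair-ellipticity and bound the bias. Put $Z=\Sigma^{-1/2}(X-\mu)$ and $v=\Sigma^{1/2}\beta_0$, and absorb the scale of $\beta_0$ into the error so that $\|v\|=1$. Write $E_v$ for the average over $v$ uniform on the unit sphere, with the distributions of $X$ and $\epsilon$ held fixed.

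(P) For all locally Lipschitz $g$, $\operatorname{var}\{g(Z)\}\le\Lambda E\|\nabla g(Z)\|^2$.

THEOREM 4. *(Bias bound) Under Conditions (M), (C) and (P), for every error distribution,*

$$E_v(\vartheta^2)\le C\Lambda^2/p^2,$$

*where $C$ is a universal constant. If $\hat\Sigma=\Sigma$ and $\rho=\operatorname{pr}(|\epsilon-\epsilon'|<1/4)$, then for every $n\geq2$,*

$$E_vE\|\Sigma^{1/2}(\hat\beta_n-\beta_0)\|^2\le C\Big(\frac p{n\rho^2}+\frac{\Lambda^2}{p^2}\Big).$$

Here, if $U_n=0$, we take $\hat\beta_n$ to be any $\beta$ with $\beta^{\mathrm T}\Sigma\beta=1$.

Every log-concave distribution satisfies Condition (P) with $\Lambda\le C\log p$ (Klartag, 2023). Proofs that $\Lambda\le C$ have been announced in recent preprints (see Li & Zadik, 2026, §10.1), but we do not rely on them. For bounded $\Lambda$, the squared bias is $O(p/n)$ until $n$ is of order $p^3$. A bias of order $p^{-1/2}$ would already dominate beyond order $p^2$. The next theorem shows that both orders occur.

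THEOREM 5. *(Exact order) Suppose that Conditions (M), (C), (J) and (E) hold, with a fixed error distribution. Let the coordinates of $Z$ be independent copies of a fixed variable with finite fifth absolute moment and third and fourth cumulants $\kappa_3$ and $\kappa_4$. Let $F$ and $f$ be the distribution function and density of $\epsilon$ plus an independent $N(0,1)$ variable. Then, for uniform $v$, in probability as $p\to\infty$,*

$$p^{1/2}\vartheta_J\to\frac{3^{1/2}\,|\kappa_3\int J''(F)f^3|}{4\int J'(F)f^2},\qquad p\,\vartheta\to\frac{|\kappa_4|\int (f')^2}{6^{1/2}\int f^2}.$$

*If $\kappa_3\ne0$ and $J$ is not affine, the first limit is positive for some error distribution satisfying Condition (E).*

For example, exponential predictors have $\Lambda=4$ and $\kappa_4=6$. With $N(0,\sigma^2)$ errors, $p\vartheta\to(3/2)^{1/2}/(1+\sigma^2)$, so the power of $p$ in Theorem 4 is optimal.

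*Remark 4.* Least squares behaves like a non-affine score. In the setting of Theorem 5, if the first four derivatives of $h$ are bounded, the same proof shows that its bias multiplied by $p^{1/2}$ tends to $3^{1/2}|\kappa_3\int h''f|/(2\int h'f)$.

*Remark 5.* Klartag & Sodin (2012) and Bobkov et al. (2020) obtained rates $1/p$ and $\Lambda(\log p)/p$ for normal approximation of the scalar $v^{\mathrm T}Z$. Theorem 4 is in their spirit, and its use of Condition (P) for quadratic forms follows the latter paper. However, it concerns the regression of the whole vector $Z$ on $v^{\mathrm T}Z$. For that problem a random direction does not by itself remove the effect of skewness, as the first limit in Theorem 5 shows.

## SUPPLEMENTARY MATERIAL

The quantities studied are affine invariant, so we take $\mu=0$ and $\Sigma=I_p$ except in the construction of §S3. Positive constants $c$ and $C$ may change from line to line.

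### S1. *Proof of Theorem 1*

Statement (c) says that $E(b^{\mathrm T}\Delta\mid\Delta^{\mathrm T}\beta_0)=0$ for all $b\perp\beta_0$. By (3), it implies (a), which implies (b).

Assume (b) and fix $b\perp\beta_0$. For $N(0,\sigma^2)$ errors, $G(t)=(2/\pi)\int_0^\infty s^{-1}\sin(st)e^{-\sigma^2s^2}\,ds$. Therefore

$$\pi b^{\mathrm T}U=\int_0^\infty\omega(s)e^{-\sigma^2s^2}\,ds,\qquad\omega(s)=s^{-1}E\{b^{\mathrm T}\Delta\sin(s\Delta^{\mathrm T}\beta_0)\},$$

where $\omega$ is bounded and continuous. The integral is analytic in $\sigma^2$ on the right half-plane, so it vanishes identically. Uniqueness of Laplace transforms gives $\omega=0$. Also $E\{b^{\mathrm T}\Delta\cos(s\Delta^{\mathrm T}\beta_0)\}=0$, because $\Delta$ is symmetric. Uniqueness of Fourier transforms now gives (c).

Let $\chi$ be the characteristic function of $\Delta$. The last step shows that (c) holds if and only if $\nabla\chi(s\beta_0)$ is parallel to $\beta_0$ for every $s$. This holds for all $\beta_0$ if and only if $\chi$ is constant on spheres about the origin, proving (ii).

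For (iii), suppose that consistency holds on a set of positive measure. The index $v/\sigma$ with $N(0,1)$ errors gives the same ranks as the index $v$ with $N(0,\sigma^2)$ errors. By Fubini's theorem in polar coordinates, (b) holds for a set of unit vectors $v$ of positive surface measure. The functions $\xi_j\partial_k\chi-\xi_k\partial_j\chi$ then vanish on a set of positive Lebesgue measure. They are real analytic by the moment assumption, so they vanish everywhere. Hence $\chi$ is radial, a contradiction. ∎

### S2. *Proof of Theorem 2(i)*

For a real unit vector $v$, let $M_v(\zeta)=E\exp(\zeta v^{\mathrm T}X)$, $\zeta\in\mathbb C$. Since $r\|x\|\le c\|x\|^{3/2}+r^3/c^2$ for every $c>0$, the function $M_v$ is entire and $\max_{|\zeta|=r}\log^+|M_v(\zeta)|=o(r^3)$. As $M_v(0)=1$, Jensen's formula shows that $\log|M_v|$ has nonnegative mean on circles about the origin. Hence

$$\int_0^{2\pi}\big|\log|M_v(re^{i\theta})|\big|\,d\theta=o(r^3).\tag{S1}$$

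The product $M_v(\zeta)M_v(-\zeta)=E\exp(\zeta v^{\mathrm T}\Delta)$ does not depend on $v$. Thus the zeros of all the $M_v$ lie in one discrete set. The multiplicity at a point of this set is $(2\pi i)^{-1}\oint M_v'/M_v$ over a fixed small circle, and is continuous in $v$. The unit sphere is connected, so all the $M_v$ have the same zeros with the same multiplicities.

For unit vectors $v$ and $w$ we can therefore write $M_v/M_w=e^g$, with $g(\zeta)=\sum_{k\ge1}g_k\zeta^k$ entire. Now

$$\pi g_kr^k=\int_0^{2\pi}\operatorname{Re}g(re^{i\theta})\,e^{-ik\theta}\,d\theta,$$

so (S1) gives $g_k=0$ for $k\ge3$. The variables $v^{\mathrm T}X$ and $w^{\mathrm T}X$ have equal means and variances, so $g_1=g_2=0$. All unit projections of $X$ thus have the same distribution, and $X$ is spherical. ∎

### S3. *Proof of Theorem 2(ii)*

We use three facts about the Airy function (Olver et al., 2010, §§9.7 and 9.9), with principal branches throughout.

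- Its zeros are real and negative.
- For each $\delta>0$, $\operatorname{Ai}(u)\sim(2\pi^{1/2})^{-1}u^{-1/4}\exp(-2u^{3/2}/3)$ as $|u|\to\infty$, uniformly in $|\arg u|\le\pi-\delta$.
- For $|\arg u|\le\pi$, $|\operatorname{Ai}(u)|\le C|\exp(-2u^{3/2}/3)|$.

Define the entire function

$$\Psi(w)=\operatorname{Ai}(-e^{i\pi/4}w)\operatorname{Ai}(-e^{-i\pi/4}w)/\operatorname{Ai}(0)^2.$$

It is positive on the real line and has zeros only on the rays $\arg w=\pm\pi/4$. Hence $K(\zeta)=\log\Psi(\zeta^2)$ is analytic on the union of a disc about zero and the sector $|\arg\zeta|<\pi/8$, with $K(0)=K'(0)=0$.

Put $A_1=(4/3)\cos(\pi/8)$ and $A_2=(4/3)\sin(\pi/8)$. The construction rests on the inequality $A_1/A_2=1+2^{1/2}>2$.

On closed subsectors, the asymptotic formula gives $K(\zeta)=A_1\zeta^3-\log\zeta+O(1)$ as $|\zeta|\to\infty$. Cauchy's estimates, and compactness near zero, then give

$$|K''(\zeta)-6A_1\zeta|\le C\qquad(|\arg\zeta|\le\pi/16).\tag{S2}$$

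LEMMA S1. *For all $\lambda,\xi\in\mathbb R^p$ and $z=\lambda+i\xi$,*

$$\log|\Psi(z^{\mathrm T}z)|\le K(\|\lambda\|)+(C-c\|\lambda\|)\|\xi\|^2.$$

*Proof.* We first show that, for $\zeta=a+ib$ with $a\ge0$,

$$\log|\Psi(\zeta^2)|\le K(a)+(C-c|\zeta|)b^2.\tag{S3}$$

By conjugation we may take $\theta=\arg\zeta\in[0,\pi/2]$. If $\theta\le\pi/16$, then $a\ge|\zeta|/2$, and (S2) gives

$$\operatorname{Re}K(\zeta)-K(a)=-\int_0^b(b-s)\operatorname{Re}K''(a+is)\,ds\le(C-3A_1a)b^2.$$

If $\theta\ge\pi/16$, then $b\geq c|\zeta|$. For $|\zeta|\le1$, both $\log|\Psi(\zeta^2)|$ and $-K(a)$ are at most $C|\zeta|^2$, which suffices.

It remains to treat $\theta\ge\pi/16$ and $|\zeta|\ge1$. The principal argument of $-e^{i\pi/4}\zeta^2$ is $2\theta-3\pi/4$. That of $-e^{-i\pi/4}\zeta^2$ is $2\theta+3\pi/4$ if $\theta\le\pi/8$, and $2\theta-5\pi/4$ otherwise. The global Airy bound yields $\log|\Psi(\zeta^2)|\le C+H(\zeta)$, where

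$$H(\zeta)=\begin{cases}A_1(a^3-3ab^2),&\theta\le\pi/8,\\ A_2(3a^2b-b^3),&\theta\ge\pi/8.\end{cases}$$

Since $3a^2b-b^3\le2a^3$ and $2A_2<A_1$, the continuous function $H(\zeta)-A_1a^3$ is negative for $\pi/16\le\theta<\pi/2$. At $\theta=\pi/2$ it equals $-A_2b^3<0$. By homogeneity it is at most $-c|\zeta|^3$ on the closed sector. Finally, (S2) gives $K(a)\ge A_1a^3-Ca^2$, and (S3) follows.

Now choose $\zeta=a+ib$ with $a\ge0$ and $\zeta^2=z^{\mathrm T}z$, and put $\ell=\|\lambda\|$. Then $a^2-b^2=\ell^2-\|\xi\|^2$ and $a^2+b^2\le\ell^2+\|\xi\|^2$, so

$$d=\ell^2-a^2=\|\xi\|^2-b^2\ge0.$$

By (S2), $K(\ell)-K(a)\ge A_1(\ell^3-a^3)-Cd\ge(A_1\ell-C)d$. Together with (S3), this gives

$$\log|\Psi(z^{\mathrm T}z)|\le K(\ell)+C\|\xi\|^2-c(|\zeta|b^2+\ell d).$$

The last bracket is at least $\ell(b^2+d)/2=\ell\|\xi\|^2/2$. This is clear if $|\zeta|\ge\ell/2$, and otherwise follows from $d>3\ell^2/4>b^2$. ∎

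*The candidate density.* Let

$$M(z)=\Psi(z^{\mathrm T}z)\exp\Big(Lz^{\mathrm T}z+\tau\sum_jz_j^3\Big).$$

We have $\operatorname{Re}\sum_jz_j^3-\sum_j\lambda_j^3=-3\sum_j\lambda_j\xi_j^2\le3\|\lambda\|\|\xi\|^2$. By Lemma S1, we can fix a large $L$ and a small $\tau>0$ such that

$$|M(\lambda+i\xi)|\le M(\lambda)\exp\{-c(1+\|\lambda\|)\|\xi\|^2\}\qquad(\lambda,\xi\in\mathbb R^p).\tag{S4}$$

Put $\mathcal K=\log M$ on $\mathbb R^p$. Letting $\xi\to0$ in (S4) gives $\nabla^2\mathcal K(\lambda)\ge2c(1+\|\lambda\|)I_p$. In particular, $\nabla\mathcal K$ maps onto $\mathbb R^p$.

For a small fixed $\delta>0$, the function $\mathcal K$ extends analytically to each complex ball $\|z-\lambda\|\le\delta(1+\|\lambda\|)$. Indeed, on this ball $z^{\mathrm T}z$ is near zero if $\|\lambda\|\le\delta^{1/2}$, and $|\arg z^{\mathrm T}z|\le\pi/8$ otherwise. By (S2), the extension is bounded by $C(1+\|\lambda\|)^3$. Cauchy's estimates show that $\nabla^2\mathcal K(\lambda)\le C(1+\|\lambda\|)I_p$, and that third derivatives are bounded on the ball of half the radius, uniformly in $\lambda$.

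Define

$$f_X(x)=(2\pi)^{-p}\int M(\lambda+i\xi)^Ne^{-(\lambda+i\xi)^{\mathrm T}x}\,d\xi.$$

This function is smooth and real. By (S4) and Cauchy's theorem, it does not depend on $\lambda$.

*Positivity and log-concavity.* We use the saddlepoint method (Daniels, 1954), uniformly in $x$. Given $x$, choose $\lambda$ with $N\nabla\mathcal K(\lambda)=x$, and set

$$s^2=N(1+\|\lambda\|),\qquad Q=\nabla^2\mathcal K(\lambda)/(1+\|\lambda\|).$$

The eigenvalues of $Q$ lie in a fixed compact subset of $(0,\infty)$. Substituting $\xi=t/s$ gives

$$f_X(x+sy)=s^{-p}M(\lambda)^Ne^{-\lambda^{\mathrm T}(x+sy)}q(y),\qquad q(y)=(2\pi)^{-p}\int\varphi(t)e^{-it^{\mathrm T}y}\,dt,$$

where $\varphi(t)=\{M(\lambda+it/s)/M(\lambda)\}^Ne^{-it^{\mathrm T}x/s}$.

By (S4), $|\varphi(t)|\le\exp(-c\|t\|^2)$. For $\|t\|\le\delta N^{1/2}/2$, Taylor's theorem gives

$$\varphi(t)=\exp\{-t^{\mathrm T}Qt/2+O(N^{-1/2}\|t\|^3)\}.$$

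Both bounds are uniform in $x$ and $N$. Hence, as $N\to\infty$,

$$\sup_x\int(1+\|t\|^2)\,|\varphi(t)-e^{-t^{\mathrm T}Qt/2}|\,dt\to0.$$

Thus $q$ and its first two derivatives at zero approach those of the $N(0,Q)$ density, uniformly in $x$. Fix $N$ so large that $q(0)>0$ and $\nabla^2\log q(0)$ is negative definite for every $x$. Then $f_X$ is positive and log-concave.

*Remaining properties.* By (S4), $f_X(x)\le C\exp(C\|\lambda\|^3-\lambda^{\mathrm T}x)$ for all $\lambda$, with $C$ now depending on $N$. Taking $\lambda$ to be a small multiple of $x/\|x\|^{1/2}$ gives $f_X(x)\le C\exp(-c\|x\|^{3/2})$. By Fourier inversion, $f_X$ is a probability density with characteristic function $M(i\xi)^N$, which is (4).

Its cumulant generating function is $N\mathcal K$. Hence $X$ has mean zero and covariance a positive multiple of $I_p$. The modulus of (4) is radial, so $X-X'$ is spherical.

Finally, $E\{X\exp(\beta^{\mathrm T}X)\}$ is a positive multiple of $\nabla\mathcal K(\beta)$, which is a multiple of $\beta$ plus $3\tau(\beta_1^2,\ldots,\beta_p^2)^{\mathrm T}$. This is parallel to $\beta$ only if the nonzero coordinates of $\beta$ are equal. In every other direction linearity of expectation fails, and so does least squares in the log-linear model of §2.2. ∎

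### S4. *Proofs of Theorems 3 and 5*

Let $V=X^{\mathrm T}\beta_0+\epsilon$ have distribution function $F_V$, and put $\psi=J\circ F_V$. By the Glivenko–Cantelli theorem, the limit of $\hat\beta^J_n$ is a positive multiple of $u=E\{X\psi(V)\}$. Under Conditions (J) and (E), the first four derivatives of $\psi$ are bounded, uniformly in the distribution of $X$.

The first lemma is a standard cumulant expansion (Barbour, 1986).

LEMMA S2. *Let $V=V_0+tS$ with $|t|\le1$, where $(W,S)$ is centred, has finite fifth absolute moments and is independent of $V_0$. Write $m_k=E\psi^{(k)}(V)$. Then*

$$E\{W\psi(V)\}=tE(WS)m_1+\frac{t^2}2E(WS^2)m_2+\frac{t^3}6\{E(WS^3)-3E(WS)E(S^2)\}m_3+O(t^4).$$

*The implied constant depends only on those moments and the bounds on the derivatives of $\psi$.*

*Proof.* With $e_k=E\psi^{(k)}(V_0)$, Taylor's theorem shows that the left side is $\sum_{k=1}^3t^kE(WS^k)e_k/k!+O(t^4)$. It also gives $m_1=e_1+t^2E(S^2)e_3/2+O(|t|^3)$, $m_2=e_2+O(t^2)$ and $m_3=e_3+O(|t|)$. Substitution gives the result. ∎

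LEMMA S3. *Suppose that $X^{\mathrm T}\beta_0$ tends to $N(0,1)$ in distribution, and let $F$ and $f$ be as in Theorem 5. Then*

$$m_1\to\int J'(F)f^2,\qquad m_2\to\frac12\int J''(F)f^3.$$

*If $J$ is the identity, then $m_2=0$ exactly and $m_3\to-\int(f')^2$. If $J$ is not affine, the limit of $m_2$ is nonzero for some error distribution satisfying Condition (E).*

*Proof.* For $k\le3$ we have $F_V^{(k)}(t)=EF_\epsilon^{(k)}(t-X^{\mathrm T}\beta_0)$, with $F_\epsilon^{(k)}$ bounded and Lipschitz. Hence $F_V^{(k)}\to F^{(k)}$ uniformly, and $m_k\to\int(J\circ F)^{(k)}f$. Integration by parts gives the stated limits. For the identity score, $m_2=\int F_V''F_V'=0$.

Suppose that $J''(u_0)\ne0$ for some $u_0\in(0,1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $F_0$ have density

$$f_0(t)=(1-a)\phi(t)+a\delta^{-1}\phi[\{t-\Phi^{-1}(u_0)\}/\delta].$$

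As $\delta\to0$,

$$\delta^2\int J''(F_0)f_0^3\to a^3\int J''\{(1-a)u_0+a\Phi\}\phi^3,$$

which is nonzero for small $a>0$. Fix $a$ and $\delta$ with $\int J''(F_0)f_0^3\neq0$. Dilation multiplies this integral by a positive number, so dilate until both components have variance greater than one. The result is the convolution of $N(0,1)$ with a mixture of two normal distributions, and we take that mixture as the error distribution. ∎

*Proof of Theorem 3.* Affine scores are covered by Theorem 1. For any other score, take the error distribution from Lemma S3. Let $X=m^{-1/2}\sum_{l=1}^mZ^{(l)}$, where the $Z^{(l)}$ are independent standardized copies of the vector in Theorem 2(ii). Then $X$ is pair-elliptical and log-concave.

Choose a unit vector $\beta_0$ and $b\perp\beta_0$ with $\sum_jb_j\beta_{0j}^2\ne0$. The form of $\mathcal K$ gives $\gamma=E\{b^{\mathrm T}Z^{(1)}(\beta_0^{\mathrm T}Z^{(1)})^2\}\ne0$. Lemma S2 with $t=m^{-1/2}$, followed by Lemma S3, gives

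$$m^{1/2}b^{\mathrm T}u=mE\{b^{\mathrm T}Z^{(1)}\psi(V)\}\to\frac\gamma4\int J''(F)f^3\ne0.$$

The estimator is therefore inconsistent for large $m$. ∎

*Proof of Theorem 5.* Write $v^{\circ k}=(v_1^k,\ldots,v_p^k)^{\mathrm T}$. Applying Lemma S2 to each coordinate, with $W=S=X_j$ and $t=v_j$, gives

$$u=m_1v+\tfrac12\kappa_3m_2v^{\circ2}+\tfrac16\kappa_4m_3v^{\circ3}+O(\|v^{\circ4}\|).$$

Represent $v$ by normalizing the first $p$ terms of an independent standard normal sequence. Almost surely, $\|v^{\circ k}\|=O(p^{(1-k)/2})$ for $k=2,3,4$, and $\max_j|v_j|\to0$. The central limit theorem then makes Lemma S3 applicable.

The squared norms of the components of $v^{\circ2}$ and $v^{\circ3}$ orthogonal to $v$ are, almost surely,

$$\sum_jv_j^4-\Big(\sum_jv_j^3\Big)^2\sim\frac3p,\qquad\sum_jv_j^6-\Big(\sum_jv_j^4\Big)^2\sim\frac6{p^2}.$$

Also $v^{\mathrm T}u\to\int J'(F)f^2>0$. Both limits follow, the second because $m_2=0$ exactly for the identity score. The last assertion is contained in Lemma S3. ∎

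### S5. *Proof of Theorem 4*

All constants in this section are universal. Linear functions show that $\Lambda\ge1$. Since $\vartheta<\pi/2$ and $\|\hat\beta_n-\beta_0\|\le2$, we may assume that $p\ge3$ and $\Lambda\le p/2$.

The vector $D=\Delta/2^{1/2}$ is symmetric with identity covariance. It satisfies Condition (P) with the same $\Lambda$ by tensorization, and so has moments of all orders.

*Step 1: normalizing the error.* Put $G_0(t)=G(2^{1/2}t)/G(2^{1/2}/4)$. We claim that

$$G_0(1/4)=1,\qquad|G_0(t)|\le8|t|+3.\tag{S5}$$

This is a crude form of an inequality of Alon & Yuster (1995). Let $\pi_k$ be the probabilities that $\epsilon$ falls in consecutive half-open intervals of length $2^{1/2}/4$. Then $G(2^{1/2}/4)\ge\sum_k\pi_k^2$, while for $t>0$,

$$G(2^{1/2}t)\le\sum_{|k-l|\le4t+1}\pi_k\pi_l\le(8t+3)\sum_k\pi_k^2.$$

This proves (S5).

Let $u=E\{DG_0(D^{\mathrm T}v)\}$, and let $u_\perp$ be its component orthogonal to $v$. By (3), $\tan\vartheta=\|u_\perp\|/v^{\mathrm T}u$.

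The function $v\mapsto E|D^{\mathrm T}v|$ is 1-Lipschitz, with mean

$$E\|D\|\,E_v|v_1|\ge(p-\Lambda)^{1/2}\{2/(\pi p)\}^{1/2}\ge\pi^{-1/2}>1/2.$$

By concentration on the sphere, it is at least $1/2$ outside a set of measure at most $2e^{-cp}$. Wherever this holds, (S5) and monotonicity give

$$v^{\mathrm T}u\ge E\{|D^{\mathrm T}v|\,I(|D^{\mathrm T}v|\ge1/4)\}\ge1/4.\tag{S6}$$

It therefore suffices to prove $E_v\|u_\perp\|^2\le C\Lambda^2/p^2$.

*Step 2: truncation.* Write $D=p^{1/2}rw$ with $r\geq0$ and $\|w\|=1$, so that $E(r^2)=1$. Applying Condition (P) to $r$ and then to $(r-1)^2$ gives

$$E(r-1)^2\le2\operatorname{var}(r)\le2\Lambda/p,\qquad E(r-1)^4\le12\Lambda^2/p^2.\tag{S7}$$

Let $\Omega=\{1/2\le r\le2\}$. The coordinates of $D$ are orthonormal, so Bessel's inequality and (S5) give

$$E_v\|E\{DG_0(D^{\mathrm T}v)I_{\Omega^c}\}\|^2\le CE\{(1+r^2)I_{\Omega^c}\}\le CE(r-1)^4\le C\Lambda^2/p^2.$$

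Let $\Gamma(t)=\int_0^tG_0$, an even function. Since $G_0$ has only countably many jumps, the remaining part of $u_\perp$ is, for almost every $v$, the spherical gradient of the Lipschitz function $\mathcal L(v)=E\{\Gamma(D^{\mathrm T}v)I_\Omega\}$.

*Step 3: spherical harmonics.* Let $P_k$ be the Gegenbauer polynomial for the unit sphere in $\mathbb R^p$, with $P_k(1)=1$. Let $d_k$ be the dimension of the space of harmonics of degree $k$. We use the following facts (Atkinson & Han, 2012, Chs. 2 and 3).

- Harmonics of degree $k$ are eigenfunctions of the negative spherical Laplacian, with eigenvalue $k(k+p-2)$.
- For unit $w$ and $w'$, $d_kE_v\{P_k(w^{\mathrm T}v)P_k(w'^{\mathrm T}v)\}=P_k(w^{\mathrm T}w')$.
- $P_k(t)=E[\{t+i(1-t^2)^{1/2}\eta\}^k]$, where $\eta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$.

Expand

$$\Gamma(p^{1/2}rw^{\mathrm T}v)=\sum_k\gamma_k(r)d_k^{1/2}P_k(w^{\mathrm T}v),$$

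and put $\alpha_k=\{k(k+p-2)\}^{1/2}\gamma_k$. Only even $k$ occur, because $\Gamma$ is even. For $r\le2$, Parseval's identity and (S5) give

$$\sum_k\alpha_k(r)^2\le pr^2E_v\{G_0(p^{1/2}rv_1)^2\}\le Cp.\tag{S8}$$

With primes denoting an independent copy,

$$E_v\|\nabla_{\rm sph}\mathcal L\|^2=\sum_{k=2,4,\ldots}B_k,\qquad B_k=E\{\alpha_k(r)\alpha_k(r')P_k(w^{\mathrm T}w')I_\Omega I_{\Omega'}\}.$$

*Step 4: degrees at least six.* The quantity raised to the power $k$ in the formula for $P_k$ has modulus at most one. Hence, for $k\ge6$,

$$|P_k(t)|\le E\{(t^2+\eta^2)^3\}\le C(t^6+p^{-3}).$$

For any unit projection $S$ of $D$, Condition (P) gives $E(S^4)\le1+4\Lambda$. By symmetry, $E(S^6)=\operatorname{var}(S^3)\le9\Lambda E(S^4)\le45\Lambda^2$. On $\Omega$ we have $|w^{\mathrm T}w'|\le2p^{-1/2}|D^{\mathrm T}w'|$. The Cauchy–Schwarz inequality and (S8) now give

$$\sum_{k\ge6}B_k\le Cp\,(\Lambda^2p^{-3}+p^{-3})\le C\Lambda^2/p^2.$$

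*Step 5: degrees two and four.* Let $\Pi$ be the orthogonal projection onto symmetric traceless tensors of order $k$. As a function of $w'$, the inner product $\langle\Pi w^{\otimes k},\Pi w'^{\otimes k}\rangle$ is a zonal harmonic of degree $k$. It therefore equals $\|\Pi e_1^{\otimes k}\|^2P_k(w^{\mathrm T}w')$, where $e_1,\ldots,e_p$ is the standard basis. Testing against the traceless tensor $\operatorname{Re}(e_1+ie_2)^{\otimes k}$ shows that $\|\Pi e_1^{\otimes k}\|^2\ge2^{-k}$. Thus

$$B_k\le2^k\sup_T\big[E\{\alpha_k(r)I_\Omega\|D\|^{-k}T(D,\ldots,D)\}\big]^2,\tag{S9}$$

where $T$ ranges over symmetric traceless tensors of unit Euclidean norm.

Take $k=4$. The variables $q_{jl}=T(e_j,e_l,D,D)$ are centred because $T$ is traceless. The variables $q_j=T(e_j,D,D,D)$ are centred because $D$ is symmetric. Two applications of Condition (P) give

$$\sum_{j,l}E(q_{jl}^2)\le4\Lambda,\qquad\sum_jE(q_j^2)\le9\Lambda\sum_{j,l}E(q_{jl}^2)\le36\Lambda^2.$$

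Hence $E|T(D,D,D,D)|=E|\sum_jD_jq_j|\le6\Lambda p^{1/2}$. By (S8), $|\alpha_4(r)|\,\|D\|^{-4}\le Cp^{-3/2}$ on $\Omega$, so $B_4\le C\Lambda^2/p^2$.

Take $k=2$, and put $g(r)=\alpha_2(r)I(1/2\le r\le2)/(pr^2)$. For $r\le2$, (S5) and $E_v(p^2v_1^4)\le3$ give

$$|\gamma_2(r)-\gamma_2(1)|^2\le E_v[\{\Gamma(p^{1/2}rv_1)-\Gamma(p^{1/2}v_1)\}^2]\le C(r-1)^2.$$

Together with (S8), this implies $|g(r)-g(1)|\le Cp^{-1/2}|r-1|$ for all $r\ge0$. The variable $T(D,D)$ is centred with variance at most $4\Lambda$. By (S7),

$$|E\{g(r)T(D,D)\}|=|E[\{g(r)-g(1)\}T(D,D)]|\le C\Lambda/p.$$

So (S9) gives $B_2\le C\Lambda^2/p^2$, completing the proof of the bias bound.

*Step 6: sampling error.* The symmetric kernel of $U_n$ is $\operatorname{sgn}(Y-Y')\Delta/2$, whose mean squared norm is at most $p/2$. Hoeffding's variance bound for U-statistics gives $E\|U_n-U\|^2\le p/n$. Wherever (S6) holds,

$$\|U\|\ge v^{\mathrm T}U=2^{-1/2}G(2^{1/2}/4)\,v^{\mathrm T}u\ge c\rho.$$

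For these $v$, use $\|\hat\beta_n-\beta_0\|\le2\|U_n-U\|/\|U\|+\vartheta$. The remaining $v$ contribute at most $8e^{-cp}$ to the mean squared error. ∎

## REFERENCES

ALON, N. & YUSTER, R. (1995). The 123 theorem and its extensions. *Journal of Combinatorial Theory, Series A* **72**, 322–331.

ATKINSON, K. & HAN, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.

BARBOUR, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. *Probability Theory and Related Fields* **72**, 289–303.

BOBKOV, S. G., CHISTYAKOV, G. P. & GÖTZE, F. (2020). Poincaré inequalities and normal approximation for weighted sums. arXiv:2011.09237.

CHENG, S. C., WEI, L. J. & YING, Z. (1995). Analysis of transformation models with censored data. *Biometrika* **82**, 835–845.

DANIELS, H. E. (1954). Saddlepoint approximations in statistics. *The Annals of Mathematical Statistics* **25**, 631–650.

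EATON, M. L. (1986). A characterization of spherical distributions. *Journal of Multivariate Analysis* **20**, 272–276.

ERDOGDU, M. A., BAYATI, M. & DICKER, L. H. (2019). Scalable approximations for generalized linear problems. *Journal of Machine Learning Research* **20**. arXiv:1611.06686.

HALL, P. & LI, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics* **21**, 867–889.

HAN, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics* **35**, 303–316.

KLARTAG, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4.

KLARTAG, B. & SODIN, S. (2012). Variations on the Berry–Esseen theorem. *Theory of Probability and Its Applications* **56**, 403–419.

LAWTON, W. (1981). Uniqueness results for the phase-retrieval problem for radial functions. *Journal of the Optical Society of America* **71**, 1519–1522.

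LI, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* **86**, 316–327.

LI, K.-C. & DUAN, N. (1989). Regression analysis under link violation. *The Annals of Statistics* **17**, 1009–1052.

LI, S. & ZADIK, I. (2026). Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831.

LU, J., HAN, F. & LIU, H. (2021). Robust scatter matrix estimation for high dimensional distributions with heavy tail. *IEEE Transactions on Information Theory* **67**, 5283–5304.

MARCINKIEWICZ, J. (1939). Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift* **44**, 612–618.

OLVER, F. W. J., LOZIER, D. W., BOISVERT, R. F. & CLARK, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

REJCHEL, W. & BOGDAN, M. (2020). Rank-based Lasso: efficient methods for high-dimensional robust model selection. *Journal of Machine Learning Research* **21**(244), 1–47.

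ROSENBLATT, J. (1984). Phase retrieval. *Communications in Mathematical Physics* **95**, 317–343.

SHEN, G., CHEN, K., HUANG, J. & LIN, Y. (2022). Linearized maximum rank correlation estimation. *Biometrika*, doi:10.1093/biomet/asac027.

STEINBERGER, L. & LEEB, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli* **24**, 565–591.
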